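\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Bounded Control of Ensembles with\\ Time-Varying Inhomogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite pulses cancel an unknown constant gain on the controls, but lose their effect when the gain fluctuates faster than the system can be rotated. We determine which gain fluctuations can be compensated, in the worst case, by open-loop pulses of bounded amplitude and free duration. The gain is an unknown function of time with values in a fixed positive interval and with prescribed bounds on some of its derivatives. For a driftless quantum system whose controls generate a simple Lie algebra, a nontrivial gate can be made arbitrarily accurate if and only if infinitely many derivatives are bounded. The speed of the fluctuations and the available amplitude are irrelevant. For the Bloch equations, adding any interval of static frequency offsets to a fluctuating gain creates a positive error floor for every nontrivial rotation, even when the gain is band-limited. Two inhomogeneities that can each be removed are therefore not removable together. For gains of Gevrey order greater than one, the least duration $T$ of a resonant rotation with error $\eta$ satisfies $\log T\asymp\log(1/\eta)\log\log(1/\eta)$, and the floor $E^*$ caused by a small offset range $B$ satisfies $\log(1/E^*)\asymp\log(1/B)/\log\log(1/B)$.
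\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} field that reaches a quantum system is never exactly the field that was programmed. In magnetic resonance it varies over the sample, and in most experiments it also varies in time, through amplifier drift, intensity noise, or motion of the system in a nonuniform field. These effects multiply the control by an unknown gain. When the state cannot be measured during the pulse, the shape of the pulse must supply the correction.

For a constant gain this problem is well understood. Composite pulses \cite{levitt} can be made arbitrarily accurate \cite{bhc}, and a $\pi$ rotation with error $\eta$ needs a duration of only $O(\log(1/\eta))$ \cite{lyc}. Li and Khaneja showed that bounded pulses can compensate a constant gain and a constant frequency offset together \cite{likhaneja}. Ruths and Li \cite{ruthsli} developed a pseudospectral method to design such pulses. They identified a basic question of the subject as deciding which kinds of inhomogeneity admit compensation, and they pointed to parameters that fluctuate in time as an important case. As a first step they treated one system with a known time dependence.

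Later work on unknown fluctuations has been largely perturbative \cite{green,kabytayev,su,trout}. It shows that standard composite pulses tolerate noise up to roughly a tenth of the Rabi frequency \cite{kabytayev}. This suggests that accuracy is limited by the ratio of the control amplitude to the speed of the noise, because successive parts of a bounded pulse see different gains.

In this article we show that smooth gain fluctuations in a driftless system impose no such limit, and we locate the limits that do exist. The gain ranges over all functions with values in $[1-\delta,1+\delta]$ that obey given bounds on their derivatives. The error is that of the full propagator, in the worst case, and the target is not the identity. If the controls generate a simple Lie algebra, then arbitrary accuracy is possible exactly when infinitely many derivatives are bounded. This holds however weak the controls and however fast the noise, with an independent gain on each control. For the Bloch equations with a nonconstant class of gains, arbitrary accuracy requires in addition that the interval of frequency offsets be a single point. For this system we also determine, up to constants in the exponent, the floor due to fast gains with $k$ derivatives and, for Gevrey gains of order greater than one, the least duration and the floor due to a small offset range.

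Section \ref{sec:theory} states the problems and introduces the pulse shapes we use, and Section \ref{sec:examples} gives examples. Section \ref{sec:limits} contains the constructions and the obstructions. They are assembled into Theorems \ref{thm:main} and \ref{thm:orders} in Section \ref{sec:main}.

\section{Motivation \& Theory}\label{sec:theory}
We first describe an ensemble whose members are indexed by functions of time. We then show how the shape of a pulse can make such a function act like a constant.

\subsection{Fluctuating Gains}
Fix $0<\delta<1$ and bounds $\Lambda_1,\Lambda_2,\ldots\in(0,\infty]$. The class of admissible gains is
\begin{equation}\label{eq:class}
\E=\big\{\epsilon:\R\to[1-\delta,1+\delta]\ \text{measurable}\ :\ \|\epsilon^{(k)}\|_\infty\le\Lambda_k\ \text{whenever}\ \Lambda_k<\infty\big\}.
\end{equation}
It is convex and invariant under translation. We assume throughout that
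\begin{equation}\label{eq:nonstatic}
\Lambda_k\ge\Lambda_0^k\quad\text{for all $k\geq 1$ and some }\Lambda_0\in(0,\infty).
\end{equation}
This excludes only the static case. If (\ref{eq:nonstatic}) fails, the Landau--Kolmogorov inequality shows that every member of $\E$ is constant.

\subsection{Robust Gate Design}
All matrix norms are operator norms. Unitary dynamics are included below by separating real and imaginary parts.

\begin{problem}[Driftless Ensemble]\label{prob:general}
Let $H_1,\ldots,H_m$ be nonzero real skew-symmetric $d\times d$ matrices that generate a simple Lie algebra $\g$, for example $\mathfrak{so}(3)$ or a copy of $\mathfrak{su}(n)$. Given $G\in\exp\g$ and $A>0$, choose $T>0$ and measurable controls to solve
\begin{align*}
\inf\ \ &\sup_{\epsilon_1,\ldots,\epsilon_m\in\E}\|R(T)-G\|,\\
{\rm s.t.}\ \ &\frac{d}{dt}R=\sum_{i=1}^m\epsilon_i(t)u_i(t)H_i\,R,\qquad R(0)=I,\qquad |u_i(t)|\le A.
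\end{align*}
\end{problem}

\begin{problem}[Bloch Ensemble]\label{prob:bloch}
Let $\Omega_x,\Omega_y,\Omega_z$ generate the rotations about the coordinate axes. Given $G\in SO(3)$, $A>0$ and $B\ge0$, choose $T>0$ and measurable controls to solve
\begin{align*}
\inf\ \ &\sup_{\epsilon\in\E,\ |\omega|\le B}\|R(T;\epsilon,\omega)-G\|,\\
{\rm s.t.}\ \ &\frac{d}{dt}R=\big[\omega\Omega_z+\epsilon(t)\big(u(t)\Omega_y+v(t)\Omega_x\big)\big]R,\qquad R(0)=I,\qquad u^2+v^2\le A^2.
\end{align*}
\end{problem}

In either problem the supremum is the \emph{error} of the pulse and the infimum $E^*$ is the \emph{floor}. We write $T^*(\eta)$ for the infimum of the durations of pulses with error at most $\eta$. Problem \ref{prob:bloch} is the model of \cite{ruthsli} with a time-dependent rf inhomogeneity. Since it constrains the whole propagator, its solutions work for every initial magnetization.

\subsection{Freezing the Gain}
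A pulse applied to one control alone has propagator $\exp(H_i\int\epsilon_iu_i\,dt)$, whose exponent is linear in the gain. We can therefore shape the pulse to read the gain at a time of our choice. Let $L_j$ denote the Legendre polynomials.

\begin{lemma}[Freezing]\label{lem:freeze}
Suppose $\Lambda_k<\infty$. Let $J\subset[t_0-r,t_0+r]$ be an interval of length $\ell$, let $x(\cdot)$ be the increasing affine map that sends $J$ onto $[-1,1]$, and put
$$\kappa(t)=\frac1\ell\sum_{j=0}^{k-1}(2j+1)L_j(x(t_0))L_j(x(t)),\qquad t\in J.$$
Then, for all $\epsilon\in\E$,
$$\Big|\int_J\kappa\epsilon\,dt-\epsilon(t_0)\Big|\le\ell\|\kappa\|_\infty\,\frac{\Lambda_kr^k}{k!}.$$
The factor $\ell\|\kappa\|_\infty$ is bounded in terms of $k$ and $r/\ell$. It is at most $8k^2$ if $\operatorname{dist}(t_0,J)\le\ell/k^2$.
\end{lemma}
\begin{IEEEproof}
By orthogonality, $\int_J\kappa p=p(t_0)$ for polynomials $p$ of degree less than $k$. Apply this to the Taylor polynomial of $\epsilon$ at $t_0$. The bounds on $\kappa$ follow from $|L_j|\le1$ on $[-1,1]$ and $|L_j(\pm\cosh y)|\le e^{jy}$ for $y\geq 0$. In the last case $\cosh y\le1+2/k^2$, so $y\le2/k$ and $e^{jy}\leq e^2<8$.
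\end{IEEEproof}

We call $u_i=\alpha\kappa$, with the other controls off, a pulse of angle $\alpha$ \emph{frozen at} $t_0$. Consecutive pulses frozen at the same time behave almost as if the gain were constant.

\section{Examples}\label{sec:examples}

\subsection{Classes of Fluctuation}
The choice $\Lambda_k=\delta\Lambda^k$ gives the gains with bandwidth $\Lambda$. The choice
\begin{equation}\label{eq:gevrey}
\Lambda_k=\Lambda^k(k!)^\sigma,\qquad \Lambda>0,\quad\sigma>1,
\end{equation}
gives a Gevrey class, which allows all frequencies as well as disturbances of finite duration. If only one $\Lambda_k$ is finite, the gains have finite smoothness.

Slow driving averages out a fixed rapid oscillation, but it does not help against any of these classes. A resonant pulse stretched by a factor $\lambda>1$ responds to $\epsilon(t)$ as the original responds to $\epsilon(\lambda t)$. Stretching thus enlarges the class that the pulse must withstand.

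\subsection{A Rotation Robust to Fast Noise}\label{sec:legendre}
For a constant gain $\xi$, a Lie bracket of length $2j+1$ produces $\xi^{2j+1}\Omega_x=(-1)^j\ad_{\xi\Omega_y}^{2j}(\xi\Omega_x)$. As in \cite{likhaneja}, we therefore want odd polynomials close to $1$. The variable $x=(1+\delta^2-\xi^2)/(2\delta)$ lies in $[-1,1]$ when $|\xi-1|\le\delta$, and the Legendre generating function reads $1/\xi=\sum_l\delta^lL_l(x)$. Hence
\begin{equation}\label{eq:legendre}
p_{2j+1}(\xi)=\xi\sum_{l=0}^j\delta^lL_l(x)\qquad\text{satisfies}\qquad|p_{2j+1}(\xi)-1|\le\frac{1+\delta}{1-\delta}\,\delta^{j+1}.
\end{equation}
For $\delta=0.1$, the value used in \cite{ruthsli}, the cubic $p_3(\xi)=\xi(3.01-\xi^2)/2$ is within $1\%$ of $1$. Proposition \ref{prop:transfer} below shows that the same reduction from $10\%$ to $1\%$ can be approached for fluctuating gains with any finite bound on the third derivative.

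\section{Compensation and Its Limits}\label{sec:limits}
The analysis is organized around three questions.
\begin{enumerate}
\item {\bf\em Transfer:} When does compensation of a constant gain carry over to a fluctuating gain?
\item {\bf\em Regularity:} How does the smoothness of the gain restrict accuracy and duration?
\item {\bf\em Dispersion:} Can a frequency offset be compensated at the same time?
\end{enumerate}

Previous work gives partial answers. Filter functions describe the response to weak noise \cite{green,kabytayev}. The sequences of Su, Bruinsma and Campbell \cite{su} suppress polynomial drifts of the gain at leading order by moment conditions, and are the closest precedent for Lemma \ref{lem:freeze}. Trout \emph{et al.} \cite{trout} optimize against weak multiplicative noise with known statistics. Concatenated gates \cite{klv} reach any order against a sufficiently weak additive error, but their error bound does not tend to zero at fixed noise and control strength. A floor is known for dephasing under $\pi$ pulses with a minimum spacing \cite{kev}. We know of no earlier result that decides whether $E^*=0$ for a class (\ref{eq:class}) satisfying (\ref{eq:nonstatic}).

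Below, $c$ and $C$ are positive constants that may change between lines. In Problem \ref{prob:bloch} we rescale time so that $A=1$. This replaces $\Lambda_k$ by $\Lambda_k/A^k$ and $B$ by $B/A$.

\subsection{Construction of Robust Pulses}
Let $\mathcal C=[1-\delta,1+\delta]^m$. Let $\mathcal P_k\subset C(\mathcal C,\g)$ be the span of the iterated brackets, of length at most $k$, of the maps $\xi\mapsto\xi_iH_i$. The next lemma is a static controllability statement of a familiar kind \cite{likhaneja,abs}. We include a proof along the lines of the noncommutative Stone--Weierstrass theorem \cite[Ch.~11]{dixmier}.

\begin{lemma}\label{lem:dense}
The union of the spaces $\mathcal P_k$ is dense in $C(\mathcal C,\g)$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal A\subset C(\mathcal C,\operatorname{End}\g)$ be the closed unital real algebra generated by the maps $\xi\mapsto\xi_i\ad_{H_i}$. These are skew for the trace inner product. Hence $\mathcal A$ is closed under transposition and under continuous functions of its symmetric elements. The closure of $\bigcup\mathcal P_k$ is an $\mathcal A$-module, and it contains nonvanishing monomial multiples of a spanning set of $\g$. It suffices to show that $\mathcal A$ contains all continuous scalar functions.

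The values of $\mathcal A$ at any point form the algebra $\mathcal A_0$ generated by $I$ and the $\ad_{H_i}$. This algebra acts faithfully and irreducibly on $\g$, so it is simple. For $\xi\ne\xi'$, the set $\{a(\xi'):a\in\mathcal A,\ a(\xi)=0\}$ is an ideal of $\mathcal A_0$. If it were zero, $a(\xi)\mapsto a(\xi')$ would be an automorphism multiplying $\ad_{H_i}$ by $\xi_i'/\xi_i$. This is impossible, since each $\ad_{H_i}$ has positive spectral radius. Thus some $a\in\mathcal A$ has $a(\xi)=0$ and $a(\xi')=I$.

Let $F_0,F_1\subset\mathcal C$ be disjoint closed sets and let $\xi\in F_1$. By compactness, a finite sum of elements $a^\top a$ vanishes at $\xi$ and is positive definite on $F_0$. A suitable function of this sum is nonnegative, vanishes on $F_0$, and equals $I$ at $\xi$. Summing over finitely many $\xi$ and applying a function again gives $a\in\mathcal A$ with $0\le a\le I$, $a=0$ on $F_0$, and $a=I$ on $F_1$. For continuous $f:\mathcal C\to[0,1]$, take such an $a_j$ for $F_0=\{f\le(j-1)/N\}$ and $F_1=\{f\ge j/N\}$. Then $N^{-1}\sum_{j=1}^Na_j$ is within $1/N$ of $fI$.
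\end{IEEEproof}

\begin{proposition}[Transfer]\label{prop:transfer}
In Problem \ref{prob:general}, let $G=\exp\Gamma$ and $\Lambda_k<\infty$. Then, for every $P\in\mathcal P_k$,
$$E^*\le\sup_{\xi\in\mathcal C}\|P(\xi)-\Gamma\|.$$
The pulses use one control at a time. If all controls share one gain, the supremum may be restricted to the diagonal of $\mathcal C$.
\end{proposition}
\begin{IEEEproof}
A bracket $X(\xi)$ of length $j$ is produced, with either sign, by an iterated group commutator of factors $\exp(\pm\alpha\xi_iH_i)$, which equals $I\pm\alpha^jX(\xi)+O(\alpha^{j+1})$. Use one such commutator for each term of $P/N$. This gives
$$\prod_{r=1}^p\exp(\alpha_r\xi_{i_r}H_{i_r})=I+\frac{P(\xi)}N+O(N^{-1-1/k}),\qquad|\alpha_r|\le CN^{-1/k},$$
uniformly on $\mathcal C$, with $p$ independent of $N$.

Form a block by applying these $p$ factors on consecutive intervals of length $\ell$, each frozen at the starting time $t_0$ of the block. By Lemma \ref{lem:freeze} the amplitude is at most $CN^{-1/k}/\ell$. This is at most $A$ if $\ell=C'N^{-1/k}$ with $C'$ large. Each angle differs from $\alpha_r\epsilon_{i_r}(t_0)$ by $O(N^{-1/k}\ell^k)=O(N^{-1-1/k})$. So, for all admissible gains, the propagator of the block differs from $\exp(\Gamma/N)$ by at most
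$$N^{-1}\sup_\xi\|P(\xi)-\Gamma\|+O(N^{-1-1/k}).$$
Apply the block $N$ times. Errors in a product of orthogonal matrices at most add, so the result follows as $N\to\infty$.
\end{IEEEproof}

The gain may change from one block to the next, because each block is accurate relative to its own small rotation. For the Bloch equations we next bound the duration. The construction combines freezing with the Fourier synthesis of Pryor and Khaneja \cite{pryor}.

\begin{proposition}[Duration]\label{prop:duration}
In Problem \ref{prob:bloch} with $B=0$ and the class (\ref{eq:gevrey}), for small $\eta$,
$$\log T^*(\eta)\le C\log(1/\eta)\log\log(1/\eta).$$
\end{proposition}
\begin{IEEEproof}
Every rotation is a product of three rotations about the $x$ and $y$ axes, so by symmetry we may take $G=\exp(\vartheta\Omega_x)$ with $|\vartheta|\le\pi$. For a large integer $n$ put
$$k=6n,\qquad\ell=n^{-\gamma},\qquad\alpha=\frac{\ell}{8nk^2},\qquad N=\lceil\ell^{-5n}\rceil.$$
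The exponent $\gamma\ge1$ is chosen last, and the constants $C$ do not depend on it.\vspace{1ex}

\noindent\emph{(i) A static identity.} For $|j|\le n$ let
$$F_j(\xi)=\xi\,e^{j\alpha\xi\Omega_y}\Omega_xe^{-j\alpha\xi\Omega_y}=\xi\big[\cos(j\alpha\xi)\Omega_x-\sin(j\alpha\xi)\Omega_z\big].$$
Put $s=(2-2\cos\alpha\xi)/\alpha^2$, so that $\xi=(2/\alpha)\arcsin(\alpha\sqrt s/2)$. Fix $2\delta<r_0<r_1<1+\delta^2$. For small $\alpha$, the gains $|\xi-1|\le\delta$ have $|s-1-\delta^2|\le r_0$. Moreover, $1/\xi$ is analytic in $s$ on $|s-1-\delta^2|\le r_1$, with a bound independent of $\alpha$. Its Taylor polynomial of degree $n$ in $s$ has the form $\sum_{|j|\le n}c_je^{ij\alpha\xi}$ with real $c_j=c_{-j}$. Therefore
\begin{equation}\label{eq:static}
\sum_jc_jF_j(\xi)=\Omega_x+O\big((r_0/r_1)^n\big),\qquad\sum_j|c_j|\le(C/\alpha^2)^n\le n^{Cn}\ell^{-2n}.
\end{equation}

\noindent\emph{(ii) One slot.} In a slot $[t_*-\ell,t_*+2\ell]$ apply, in order, a $y$ pulse of angle $-j\alpha$ and length $\ell$, an $x$ pulse of angle $\beta$ and length $\ell/k^2$, and a $y$ pulse of angle $j\alpha$ and length $\ell$. Freeze all three at $t_*$, and leave the rest of the slot idle. By Lemma \ref{lem:freeze}, the $y$ pulses have amplitude at most $1$ and the $x$ pulse has amplitude at most $8k^4|\beta|/\ell$. For $|\beta|\le1$ the propagator is
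$$\exp\big(\beta F_j(\epsilon(t_*))\big)+O(n^{Cn}\ell^k).$$

\noindent\emph{(iii) One block.} A block starts at $t_0$ and has $(2n+1)k$ slots. Assign $k$ consecutive slots, with reference times $t_{j1},\ldots,t_{jk}$, to each $j$. Let $\lambda_{jl}$ be the Lagrange weights that extrapolate from these times to $t_0$. The nodes are equally spaced, so
$$\sum_l|\lambda_{jl}|\le\frac{(2(2n+1)k)^{k-1}}{(k-1)!}\le n^{Cn}.$$
By (\ref{eq:gevrey}), the Taylor polynomial of degree $k$ of $\epsilon$ at any point is bounded by $3$ on a complex disc of radius $(2\Lambda k^{\sigma-1})^{-1}$. Cauchy's estimate then gives $\|(F_j\circ\epsilon)^{(k)}\|_\infty/k!\le n^{Cn}$. The interpolation remainder formula yields
$$\sum_l\lambda_{jl}F_j(\epsilon(t_{jl}))=F_j(\epsilon(t_0))+O(n^{Cn}\ell^k).$$
Choose $\beta_{jl}=\vartheta c_j\lambda_{jl}/N$, so that $\sum|\beta_{jl}|\le n^{Cn}\ell^{-2n}/N$. Expand the product of the slots to first order in the $\beta_{jl}$. The quadratic remainder is at most $n^{Cn}\ell^{-4n}/N^2$, and the freezing errors total at most $n^{Cn}\ell^{6n}$. By (\ref{eq:static}), the block has propagator
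$$\exp(\vartheta\Omega_x/N)+N^{-1}O\big((r_0/r_1)^n+n^{Cn}\ell^n\big).$$

\noindent\emph{(iv) The pulse.} Take $\gamma=C+1$, with $C$ the largest constant above. For large $n$ all amplitudes are at most $1$. Then $N$ blocks have error $O((r_0/r_1)^n)$ and duration $n^{O(n)}$. Choose $n$ proportional to $\log(1/\eta)$.
\end{IEEEproof}

\subsection{Local Structure of Robust Pulses}\label{sec:local}
We turn to bounds that hold for every pulse. Consider
\begin{equation}\label{eq:common}
\frac{d}{dt}R=\epsilon(t)H(t)R,
\end{equation}
where $H(t)$ is a skew-symmetric $d\times d$ matrix with $\|H(t)\|\le1$, equal to zero outside $[0,T]$. Write $R(J;\epsilon)$ for the propagator over an interval $J$, for any bounded real $\epsilon$. We call the pulse \emph{$\eta$-robust} if $\eta\le1/(6d^2)$ and
$$\|R(T;\epsilon)-R(T;1)\|\le2\eta\qquad\text{for all }\epsilon\in\E.$$
We repeatedly use one consequence of orthogonality. If two gains agree outside $J$, then the distance between their propagators is the same over $J$ as over any larger interval.

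In this subsection, either finitely many $\Lambda_k$ are finite or (\ref{eq:gevrey}) holds. Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. In case (\ref{eq:gevrey}) choose it with $\|\theta^{(l)}\|_\infty\le C^l(l!)^{(1+\sigma)/2}$ \cite[Thm.~1.3.5]{hormander}. In both cases
$$\tau=\min\Big\{\delta,\ \inf_{l\geq 1}\Lambda_l/\|\theta^{(l)}\|_\infty\Big\}>0.$$
For $j\in\mathbb Z$ let $J_j=[j-2,j+3]$. We use two kinds of smooth test function, each with its $l$th derivative bounded by $\Lambda_l/\tau$ for all $l\geq 1$.
\begin{itemize}
\item A \emph{probe} at $j$ is supported in $J_j$, has values in $[-1,1]$, and has total variation at most $4$.
\item A \emph{bump} at $j$ is supported in $[j-1,j+2]$, has values in $[0,1]$, and has total variation at most $2$.
\end{itemize}
If $\phi$ is a probe, then $1+z\phi\in\E$ for $|z|\le\tau$. Define
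$$D_j(\phi)=\|R(J_j;1+\phi)-R(J_j;1)\|,\qquad
s_j=\sup_{\psi\text{ a bump at }j}\|R(J_j;\psi)-I\|,\qquad
\rho_j=\max_{j\le t_1\le t_2\le j+1}\Big\|\int_{t_1}^{t_2}H\,dt\Big\|.$$
The first step is that a fluctuating gain prevents errors at different times from cancelling.

\begin{lemma}[Additivity]\label{lem:add}
If the pulse is $\eta$-robust, $\phi_j$ is a probe at $j$, and $|z_j|\le\tau$, then $\sum_jD_j(z_j\phi_j)\le40d^3\eta$.
\end{lemma}
\begin{IEEEproof}
Only finitely many terms are nonzero. Restrict $j$ to one residue class modulo $5$, so that the intervals $J_j$ do not overlap. For any finite set $S$ of such indices, the gain $1+\sum_Sz_j\phi_j$ is admissible. Its propagator is $R(T;1)\prod_Sg_j$, with the product in time order. Here $g_j$ is orthogonal, is independent of $S$, and satisfies $\|g_j-I\|=D_j:=D_j(z_j\phi_j)$. Hence $\|\prod_Sg_j-I\|\le2\eta$, and in particular $D_j\le2\eta$.

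Some entry of $g_j-I$ has modulus at least $D_j/d$. Sort the indices into $2d^2$ groups by the position and sign of this entry. For $S$ inside one group put $\Sigma=\sum_SD_j$. Since $\|\prod_Sg_j-I-\sum_S(g_j-I)\|\le\Sigma^2/2$, we have
$$\Sigma/d-\Sigma^2/2\le2\eta.$$
Thus $\Sigma\le1/d$ implies $\Sigma\le4d\eta$. Adding one more index leaves $\Sigma\le(4d+2)\eta\le1/d$. By induction $\Sigma\le4d\eta$ for the whole group. There are $10d^2$ groups in all.
\end{IEEEproof}

\begin{lemma}[Dyson Remainder]\label{lem:dyson}
Let $\dot R=X(t)R$ on $[t_1,t_2]$, with $X$ skew-symmetric and $R(t_1)=I$. Suppose $\int\|X\|\le\lambda$, and $\|\int_{t_1}^tX\|\le w$ for all $t$. Then the remainder of the Dyson series after the terms of degree less than $2n$ is at most $\min\{(2\lambda w)^n,\ \lambda^{2n}/(2n)!\}$.
\end{lemma}
\begin{IEEEproof}
The remainders are $E_0=R$ and $E_p(t)=\int_{t_1}^tXE_{p-1}$, which gives the factorial bound. With $W(t)=\int_{t_1}^tX$, integration by parts gives $E_p=WE_{p-1}-\int WXE_{p-2}$ for $p\geq 2$. Hence $\|E_p\|_\infty\le2\lambda w\|E_{p-2}\|_\infty$.
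\end{IEEEproof}

The local propagator is therefore close to a polynomial in the gain. We can extrapolate it from gains near $1$ to the gain $0$, at which the pulse does nothing.

\begin{proposition}[Extrapolation]\label{prop:master}
Let $K=C_0/\tau^2$, where $C_0\ge2$ is a suitable constant depending only on $d$. Every $\eta$-robust pulse satisfies, for all $n\ge1$,
\begin{align}
\|R(T;1)-I\|+\sum_js_j&\le K^n\Big(\eta+\sum_j\rho_j^n\Big),\label{eq:master}\\
\max_js_j&\le K^n(\eta+1/n!).\label{eq:single}
\end{align}
\end{proposition}
\begin{IEEEproof}
Let $\phi$ be a probe at $j$ and let $-1\leq z\le1$. Lemma \ref{lem:dyson} applies to $X=(1+z\phi)H$ on $J_j$ with $\lambda=10$ and, by integration by parts, $w=6\sum_{|i-j|\le2}\rho_i$. So $R(J_j;1+z\phi)$ is within
$$r_j=\min\Big\{600^n\sum_{|i-j|\le2}\rho_i^n,\ \frac{100^n}{n!}\Big\}$$
of a polynomial in $z$ of degree less than $2n$. Chebyshev's inequality (Appendix \ref{apdx:classical}) gives
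$$D_j(\phi)\le(2/\tau)^{2n}\Big(\max_{|z|\le\tau}D_j(z\phi)+2r_j\Big).$$
Choose one probe $\phi_j$ at each $j$. If $C_0$ is large, Lemma \ref{lem:add} shows that $\sum_jD_j(\phi_j)$ is at most a quarter of the right side of (\ref{eq:master}). Likewise each $D_j(\phi_j)$ is at most half of the right side of (\ref{eq:single}).

Let $\chi_j(t)=\theta(t-j+2)-\theta(t-j-2)$, which equals $1$ on $[j-1,j+2]$. For a bump $\psi$ at $j$, both $-\chi_j$ and $\psi-\chi_j$ are probes. The corresponding gains equal $0$ and $\psi$ on $[j-1,j+2]$, and agree elsewhere. Hence
$$\|R(J_j;\psi)-I\|\le D_j(-\chi_j)+D_j(\psi-\chi_j).$$
This proves (\ref{eq:single}) and bounds $\sum s_j$ by half of the right side of (\ref{eq:master}).

Finally, let $\epsilon_j(t)=\theta(t-j)$. On $[0,T]$ we have $\epsilon_{-1}=1$, and $\epsilon_j=0$ for $j\ge T$. Both $\phi_j=\epsilon_j-\epsilon_{j-2}$ and $\tilde\phi_j=\epsilon_{j+1}-\epsilon_{j-2}$ are probes at $j$. The pairs $(\epsilon_j,\epsilon_{j+1})$ and $(1+\phi_j,1+\tilde\phi_j)$ coincide on $[j,j+2]$, and the two members of each pair agree outside it. Therefore
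$$\|R(T;\epsilon_j)-R(T;\epsilon_{j+1})\|\le D_j(\phi_j)+D_j(\tilde\phi_j).$$
Summing over $j$ bounds $\|R(T;1)-I\|$ by the other half.
\end{IEEEproof}

\begin{lemma}\label{lem:visible}
We have $s_j\ge\rho_j\,z(\rho_j)/4$, where
$$z(\rho)=\min\Big\{\frac1{24},\ \inf_{l:\,\Lambda_l<\infty}\frac{\Lambda_l(\rho/4)^l}{\|\theta^{(l)}\|_\infty}\Big\}.$$
\end{lemma}
\begin{IEEEproof}
Let $[t_1,t_2]$ attain $\rho=\rho_j>0$. Its length is at least $\rho$. Let $\psi$ be supported there and equal to $1$ except on two ramps of length $\rho/4$, which are rescaled copies of $\theta$. Then $\|\int\psi H\|\ge\rho/2$, and $z\psi$ is a bump for $z=z(\rho)$. Lemma \ref{lem:dyson}, with $n=1$, $\lambda=z$ and $w=3z\rho$, gives $s_j\ge z\rho/2-6z^2\rho\ge z\rho/4$.
\end{IEEEproof}

\subsection{Frequency Dispersion}
For smooth gains the bound in Lemma \ref{lem:visible} vanishes faster than any power of $\rho_j$, which leaves room for the rapid oscillations used in Proposition \ref{prop:transfer}. A range of offsets removes this room. The oscillations shift the resonance by an amount that depends on both the offset and the gain.

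We use the spinor form of Appendix \ref{apdx:spinor}, with $q=(u-iv)/2$ and $|q|\le1/2$. For a bounded integrable function $p$ and $\operatorname{Im}\omega\ge0$, let
\begin{equation}\label{eq:g}
g_p(\omega)=\iint_{t'<t}\overline{p(t)}\,p(t')\,e^{i\omega(t-t')}\,dt'\,dt.
\end{equation}
In the frame that rotates at the offset $\omega$, Problem \ref{prob:bloch} has the form (\ref{eq:common}). Let $s_j(\omega)$ and $\rho_j(\omega)$ refer to that frame, and keep $\rho_j=\rho_j(0)$. Integration by parts gives $\rho_j(\omega)\le2\rho_j$ for $|\omega|\le1$.

\begin{lemma}\label{lem:offset}
Assume (\ref{eq:gevrey}) and $0<B\le1$. Let $\mu$ be the probability measure on $[-B,B]$ with density $2B/(\pi(B^2+\omega^2))$. There are continuous functions $f_j$ and an absolute constant $c$ with
$$s_j(\omega)\ge f_j(\omega),\qquad\int f_j\,d\mu\ge cB^4\rho_j^{12}.$$
\end{lemma}
\begin{IEEEproof}
Let $\psi(t)=\theta(t-j+1)-\theta(t-j-1)$, $p=\psi q$, and $g=g_p$. Then $|g|\le2$ in the upper half plane. For $0\le z\le1$ the function $z\psi$ is a bump. Its spinor propagator has upper left entry $1-z^2g(\omega)+O(z^4)$, and its rotation angle is less than $\pi$. Taking $z^2$ to be a small multiple of $|g(\omega)|$ gives $s_j(\omega)\ge c|g(\omega)|^2=:f_j(\omega)$.

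Let $W$ solve $\dot W=-BW+p$ and vanish before the support of $p$. Then
$$\operatorname{Re}g(iB)=\operatorname{Re}\int_\R\bar pW=B\int_\R|W|^2.$$
Integrating the equation for $W$ over an interval that attains $\rho_j$ gives $\|W\|_\infty\ge\rho_j/6$. Since $|\dot W|\le1$, it follows that $|g(iB)|\ge cB\rho_j^3$. The harmonic measure at $iB$, restricted to $[-B,B]$, is $\mu/2$. By (\ref{eq:poisson}) and Jensen's inequality, $\int|g|^2d\mu\ge|g(iB)|^4/4$.
\end{IEEEproof}

Band-limited classes contain no nonzero bumps, so the general case needs another argument. We use the analyticity in $\omega$ that underlies inverse scattering pulse design \cite{epstein}. The use of an imaginary frequency to measure a weak norm of the pulse follows an idea of \cite{kvz}.

\begin{proposition}[Dispersion]\label{prop:dispersion}
In Problem \ref{prob:bloch}, assume only (\ref{eq:nonstatic}). If $B>0$ and $E^*=0$, then $G=I$.
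\end{proposition}
\begin{IEEEproof}
Take pulses $q_n$, extended by zero, with durations $T_n$ and errors tending to zero. Let $U_n(\epsilon,\omega)\in SU(2)$ be the propagator of the whole pulse. It is close to one of the two lifts of $G$, and this lift does not depend on $\epsilon$ because $\E$ is convex. Thus
\begin{equation}\label{eq:su2}
\sup_{\epsilon\in\E,\ |\omega|\le B}\|U_n(\epsilon,\omega)-U_n(1,\omega)\|\to0.
\end{equation}
Let $\mathcal S$ be the space of real Schwartz functions with spectrum in $[-\Lambda_0,\Lambda_0]$. The proof has four parts.\vspace{1ex}

\noindent\emph{(i) The pulses are locally small.} We claim that
$$\varrho_n=\sup_{|t_2-t_1|\le1}\Big|\int_{t_1}^{t_2}q_n\,dt\Big|\to0.$$
Otherwise, after translating the pulses and passing to a subsequence, $q_n$ has a nonzero weak-$*$ limit $q\in L^\infty(\R)$. Translation preserves (\ref{eq:su2}).

Fix $|\omega|\le B$ and $\phi\in\mathcal S$. The entire functions $z\mapsto U_n(1+z\phi,\omega)-U_n(1,\omega)$ are bounded by $2e^{|z|\|\phi\|_1}$. By Bernstein's inequality and (\ref{eq:nonstatic}), $1+z\phi\in\E$ for small real $z$, so they tend to zero there. By Vitali's theorem they tend to zero for all $z$.

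Choose $\psi\in\mathcal S$ with $\psi(0)=1$, and put $\epsilon_L(t)=1-\psi(t/L)$ for $L\ge1$. For real $z$, both $\epsilon_L$ and $\epsilon_L+z\psi$ belong to $1+\mathcal S$. Their propagators therefore differ by $o(1)$. Let $V_{n,L}(t)$ be the propagator from time $0$ to time $t$ with gain $\epsilon_L$, and let $Q_n$ be the matrix (\ref{eq:spinor}) of $q_n$. In the interaction picture, we have shown that the time-ordered exponential over $\R$ of
$$z\psi\,V_{n,L}^{-1}Q_nV_{n,L}$$
tends to $I$ as $n\to\infty$.

Solutions of linear equations converge locally uniformly when their bounded coefficients converge weak-$*$, and the tails are uniformly small because $\psi\in L^1$. We may thus let $n\to\infty$ and then $L\to\infty$. In the second limit $\epsilon_L\to0$ locally uniformly, so $V$ becomes free precession. Hence the rotating-frame propagator of the pulse $z\psi q$ is $I$ for all real $z$ and all $|\omega|\le B$.

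Its $z^2$ coefficient gives $g_{\psi q}=0$ on $[-B,B]$. By (\ref{eq:poisson}), $g_{\psi q}$ vanishes identically. But $g_{\psi q}$ is the one-sided Fourier transform of the continuous autocorrelation of $\psi q$, so $\|\psi q\|_2=0$. The zeros of $\psi$ are isolated, so $q=0$, a contradiction.\vspace{1ex}

\noindent\emph{(ii) Robustness holds at every intermediate time.} Return to pulses supported in $[0,T_n]$. Let $h(t)=\int_t^\infty\varphi$, where $\varphi\in\mathcal S$ is nonnegative with integral $1$. For every $t_*$, the gain $1+\delta h(t-t_*)$ lies in $\E$. It differs from the sharp step $1+\delta\mathbf 1_{t<t_*}$ by a function $\Delta$ that, together with its derivative, decays rapidly on both sides of $t_*$.

By Duhamel's formula the two propagators differ by $\int\Delta\,Y_1Q_nY_2\,dt$, with $Y_1,Y_2$ unitary and uniformly Lipschitz. Integration by parts on the intervals $[t_*+j,t_*+j+1]$ bounds this by $C\varrho_n$. After $t_*$ the sharp step equals $1$. So (\ref{eq:su2}) and part (i) give
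\begin{equation}\label{eq:track}
\sup_{0\le t\le T_n,\ |\omega|\le B}|a_n(t;1+\delta,\omega)-a_n(t;1,\omega)|\to0,
\end{equation}
where $a_n$ is the coefficient in (\ref{eq:ab}). Since $|a_n|\le1$ in the upper half plane, (\ref{eq:poisson}) shows that (\ref{eq:track}) also holds at $\omega=i$, uniformly in $t$.\vspace{1ex}

\noindent\emph{(iii) Evaluation at $\omega=i$.} Drop the index $n$ and let $\epsilon\in\{1,1+\delta\}$. Let $\dot W=-W+q$ with $W(0)=0$, so that $\|W\|_\infty\le C\varrho_n$. Put
$$\Phi(t)=\int_0^t\bar qW,\qquad\text{so that}\qquad\operatorname{Re}\Phi(t)=\tfrac12|W(t)|^2+\int_0^t|W|^2.$$
By (\ref{eq:ab}), the functions $\zeta=b/a$ and $r=\zeta-\epsilon W$ satisfy
$$\dot r=-r+\epsilon\bar q\zeta^2,\qquad r(0)=0,\qquad\log a(t)=-\epsilon^2\Phi(t)-\epsilon\int_0^t\bar qr.$$
With all norms taken on $[0,t]$, the first equation gives
$$\|r\|_\infty\le\|\zeta\|_\infty^2,\qquad\|r\|_2\le\|\zeta\|_\infty\|\zeta\|_2,\qquad\|r\|_\infty+\|r\|_1+\|\dot r\|_1\le4\|\zeta\|_2^2.$$
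For large $n$, continuity in $t$ now gives $\|\zeta\|_\infty\le3\|W\|_\infty$. Hence $a$ never vanishes, and $\|\zeta\|_2\le3\|W\|_2$. Since $q=\dot W+W$,
$$\int_0^t\bar qr=\overline{W(t)}r(t)+\int_0^t\overline W(r-\dot r)=O\big(\|W\|_\infty\|W\|_2^2\big)=O\big(\varrho_n|\Phi(t)|\big).$$
Thus $\log a(t;\epsilon,i)=-\epsilon^2\Phi(t)+o(|\Phi(t)|)$, uniformly in $t$.

Fix $c\in(0,1]$. On the circle $|\Phi|=c$ the function $e^{-(1+\delta)^2\Phi}-e^{-\Phi}$ is bounded away from zero. By part (ii), $\Phi(t)$ cannot reach this circle when $n$ is large. Since $\Phi(0)=0$ and $c$ is arbitrary, $\sup_t|\Phi(t)|\to0$. Therefore $a_n(T_n;1,i)\to1$.\vspace{1ex}

\noindent\emph{(iv) Identification of the target.} The Poisson formula for the bounded nonnegative harmonic function $1-\operatorname{Re}a_n(T_n;1,\cdot)$ shows that $a_n(T_n;1,\omega)\to1$ in measure on $[-B,B]$. So the pulse acts in the limit as free precession, and $e^{\omega T_n\Omega_z}\to G$ in measure on $[-B,B]$. Using this at both $\omega$ and $\omega/2$ gives $G=G^2$, that is, $G=I$.
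\end{IEEEproof}

\section{Main Result}\label{sec:main}

\begin{theorem}[Classification]\label{thm:main}
Let $0<\delta<1$, $A>0$ and $G\ne I$, and let the class $\E$ satisfy (\ref{eq:nonstatic}).
\begin{enumerate}[(a)]
\item In Problem \ref{prob:general}, $E^*=0$ if and only if $\Lambda_k<\infty$ for infinitely many $k$.
\item In Problem \ref{prob:bloch}, $E^*=0$ if and only if $\Lambda_k<\infty$ for infinitely many $k$ and $B=0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We treat sufficiency and the two necessary conditions in turn.\vspace{1ex}

\noindent\emph{(i)} Suppose infinitely many $\Lambda_k$ are finite, and write $G=\exp\Gamma$. By Lemma \ref{lem:dense}, for each $\eta>0$ there are $k$ with $\Lambda_k<\infty$ and $P\in\mathcal P_k$ within $\eta$ of the constant $\Gamma$. Proposition \ref{prop:transfer} gives $E^*=0$ in Problem \ref{prob:general}. With $H_1=\Omega_y$ and $H_2=\Omega_x$, the same pulses give $E^*=0$ in Problem \ref{prob:bloch} when $B=0$.\vspace{1ex}

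\noindent\emph{(ii)} Suppose $\Lambda_l=\infty$ for all $l>k$, where $k\geq 1$. Restrict to a common gain and, in Problem \ref{prob:bloch}, to $\omega=0$. After rescaling time the system has the form (\ref{eq:common}), and a pulse with error at most $\eta\le1/(6d^2)$ is $\eta$-robust. Since $\rho_j\le1$, Lemma \ref{lem:visible} gives
\begin{equation}\label{eq:power}
s_j\ge\frac{\rho_j}4\min\Big\{\frac1{24},\ \lambda\rho_j^k\Big\}
\end{equation}
for any finite positive $\lambda\leq\min_{l\le k}\Lambda_l/(4^l\|\theta^{(l)}\|_\infty)$. Choose $\rho_*>0$ so that the right side is at least $(K\rho_j)^{k+2}$ whenever $\rho_j\le\rho_*$.

The right side of (\ref{eq:single}) is as small as we wish if $n$ is taken large and then $\eta$ small. Hence there is $\eta_1\in(0,1/(6d^2)]$ such that $\eta\le\eta_1$ forces $\rho_j\le\rho_*$ for all $j$. In (\ref{eq:master}) with $n=k+2$, the sum on the left then absorbs the sum on the right. This leaves $\|R(T;1)-I\|\le K^{k+2}\eta$. Consequently
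\begin{equation}\label{eq:floor}
E^*\ge\min\Big\{\eta_1,\ \frac{\|G-I\|}{2K^{k+2}}\Big\}>0.
\end{equation}

\noindent\emph{(iii)} If $B>0$ in Problem \ref{prob:bloch}, then $E^*>0$ by Proposition \ref{prop:dispersion}.
\end{IEEEproof}

\begin{theorem}[Accuracy and Duration]\label{thm:orders}
Consider Problem \ref{prob:bloch} with $G\ne I$.
\begin{enumerate}[(a)]
\item Let $B=0$, and let exactly one bound $\Lambda_k$ be finite. For all values of $\Lambda_k$ and $A$,
$$E^*\le3\pi\,\frac{1+\delta}{1-\delta}\,\delta^{\lceil k/2\rceil}.$$
If $\Lambda_k/A^k$ exceeds a threshold depending on $k$ and $\delta$, then also $E^*\ge c\,(\delta^2/C_0)^k$. Here $C_0$ is absolute and $c>0$ depends only on $\delta$ and $G$.
\item Let $B=0$ and assume (\ref{eq:gevrey}). As $\eta\to0$,
$$\log T^*(\eta)\asymp\log(1/\eta)\,\log\log(1/\eta).$$
\item Assume (\ref{eq:gevrey}). As $B\to0^+$,
$$\log(1/E^*)\asymp\frac{\log(1/B)}{\log\log(1/B)}.$$
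\end{enumerate}
The implied constants in (b) and (c) depend on $A,\delta,\Lambda,\sigma$ and $G$.
\end{theorem}
\begin{IEEEproof}
\emph{(a)} Write $G$ as three rotations about the $x$ and $y$ axes, each by an angle of modulus at most $\pi$. Apply Proposition \ref{prop:transfer} to each, using (\ref{eq:legendre}) with $j+1=\lceil k/2\rceil$. This gives the upper bound.

For the lower bound take $A=1$ and $\Lambda_k$ so large that $\tau=\delta$, so that $K=C_0/\delta^2$. Put $\rho_*=1/(96K^2)$, and increase the threshold so that we may take $\lambda=\rho_*^{-k}$ in (\ref{eq:power}). Then $s_j\ge(K\rho_j)^{k+2}$ when $\rho_j\le\rho_*$, and $s_j\ge\rho_*/96$ otherwise. So $\eta_1$ in (\ref{eq:floor}) can be chosen to depend on $\delta$ alone, and the bound follows.\vspace{1ex}

\noindent\emph{(b)} The upper bound is Proposition \ref{prop:duration}. For the lower bound let $\nu=(\sigma-1)/2$. The inequality $l!\ge x^le^{-x}$ gives $\inf_ly^l(l!)^\nu\ge\exp(-\nu y^{-1/\nu})$ for $y>0$. Lemma \ref{lem:visible} therefore yields $s_j\ge\exp(-C\rho_j^{-1/\nu})$ whenever $\rho_j>0$.

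Consider a pulse with error at most $\eta$, where $\eta$ is small, and put
\begin{equation}\label{eq:n}
n=\Big\lfloor\frac{\log(1/\eta)}{2\log K}\Big\rfloor.
\end{equation}
Then $K^n\eta\le\sqrt\eta$ and $K^n/n!\le\sqrt\eta$. By (\ref{eq:single}) we have $s_j\le2\sqrt\eta$, and so
\begin{equation}\label{eq:rho}
\max_j\rho_j\le Cn^{-\nu}.
\end{equation}
At most $T+1$ of the $\rho_j$ are nonzero. Thus (\ref{eq:master}) gives
$$\|G-I\|-\eta\le\sqrt\eta+(T+1)(CKn^{-\nu})^n,$$
and $\log T\ge cn\log n$ follows.\vspace{1ex}

\noindent\emph{(c)} An offset changes the propagator by at most $BT$. Take $\log(1/\eta)=c\log(1/B)/\log\log(1/B)$ with $c$ small. By Proposition \ref{prop:duration}, some pulse has resonant error at most $\eta$ and duration at most $B^{-1/2}$. Hence $E^*\le\eta+\sqrt B\le2\eta$ for small $B$.

Conversely, let $B\le1$ and let a pulse have error at most $\eta$, with $\eta$ small. Define $n$ by (\ref{eq:n}), so that (\ref{eq:rho}) holds. Apply (\ref{eq:master}) in each rotating frame, insert Lemma \ref{lem:offset}, and integrate against $\mu$:
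\begin{equation}\label{eq:averaged}
\int\|G-e^{\omega T\Omega_z}\|\,d\mu+cB^4\sum_j\rho_j^{12}\le\eta+\sqrt\eta+(2K)^n\sum_j\rho_j^n.
\end{equation}
For each $\omega$,
$$\|G-I\|=\|G^2-G\|\le2\|G-e^{\omega T\Omega_z/2}\|+\|G-e^{\omega T\Omega_z}\|.$$
The image of $\mu$ under $\omega\mapsto\omega/2$ is at most $4\mu$, so the integral in (\ref{eq:averaged}) is at least $\|G-I\|/9$. This exceeds $\eta+\sqrt\eta$ once $\eta$ is below a constant independent of $B$. Then some $\rho_j$ is nonzero, and
$$cB^4\le(2K)^n\big(\max_j\rho_j\big)^{n-12}\le e^{-c'n\log n}.$$
It follows that $\log(1/\eta)\le C\log(1/B)/\log\log(1/B)$ for small $B$. Letting $\eta$ decrease to $E^*$ completes the proof.
\end{IEEEproof}

\begin{remark}[Scope]
The upper bounds hold for every random gain with paths in $\E$, whether or not it is stationary or its law is known. The lower bounds concern the worst-case error of a full propagator. They make no assertion about the mean error under one given noise law, or about the transfer of a single initial state. The upper bound on the duration also covers band-limited gains, but we have not proved a matching lower bound for them.
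\end{remark}

\section{Conclusion}
We have classified the gain fluctuations of the form (\ref{eq:class}) that bounded open-loop pulses can compensate, for driftless systems with a simple Lie algebra and for the Bloch equations. Without drift, the smoothness of the gain decides the matter and its speed affects only the cost. On the Bloch sphere that cost is high: for Gevrey gains of order greater than one, the least duration grows slightly faster than any power of the inverse error. The simultaneous compensation of rf inhomogeneity and frequency dispersion, which holds for static ensembles, fails for every nontrivial rotation once the class contains fluctuating gains. These bounds apply to all pulses, and so also to any that a numerical method for optimal ensemble control may produce.

\appendices
\section{The Spinor Bloch Equations}\label{apdx:spinor}
With $q=(u-iv)/2$ and $\sigma_z=\operatorname{diag}(1,-1)$, the dynamics of Problem \ref{prob:bloch} lift to $SU(2)$ as
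\begin{equation}\label{eq:spinor}
\frac{d}{dt}U=\Big[-\frac{i\omega}2\sigma_z+\epsilon(t)Q(t)\Big]U,\qquad Q=\begin{bmatrix}0&-\bar q\\q&0\end{bmatrix}.
\end{equation}
In the rotating frame, $q$ is replaced by $qe^{-i\omega t}$ and the drift disappears. For the gain $z\psi$, the Dyson series shows that the upper left entry of the propagator in this frame is $1-z^2g_{\psi q}(\omega)+O(z^4)$, with $g$ as in (\ref{eq:g}). If the total rotation angle along the path is at most $\pi$, then $\|R-I\|\ge\|U-I\|$.

Write the first column of $e^{i\omega t/2}U(t)$ as $(a,b)^\top$. Then
\begin{equation}\label{eq:ab}
\dot a=-\epsilon\bar qb,\qquad\dot b=i\omega b+\epsilon qa,\qquad a(0)=1,\quad b(0)=0.
\end{equation}
The coefficient $a(t;\epsilon,\omega)$ is entire in $\omega$. Since $\frac{d}{dt}(|a|^2+|b|^2)=-2(\operatorname{Im}\omega)|b|^2$, we have $|a|\le1$ for $\operatorname{Im}\omega\ge0$. For real $\omega$, we have $\|U(t)-e^{-i\omega t\sigma_z/2}\|^2=2(1-\operatorname{Re}a)$.

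\section{Classical Inequalities}\label{apdx:classical}
We use the following facts \cite{devore,garnett}.
\begin{enumerate}[(i)]
\item \emph{Chebyshev.} A polynomial $p$ of degree at most $n$ satisfies $|p(1)|\le(2/\tau)^n\max_{[-\tau,\tau]}|p|$ for $0<\tau\le1$. Applying linear functionals extends this to matrix polynomials.
\item \emph{Bernstein.} If $f$ is bounded and has spectrum in $[-\Lambda,\Lambda]$, then $\|f^{(k)}\|_\infty\le\Lambda^k\|f\|_\infty$.
\item \emph{Landau--Kolmogorov.} On $\R$, $\|f'\|_\infty\le\frac\pi2\|f\|_\infty^{1-1/k}\|f^{(k)}\|_\infty^{1/k}$.
\item \emph{Poisson--Jensen.} If $f$ is bounded and analytic in the upper half plane and continuous up to $\R$, then for $x\in\R$ and $y>0$,
\begin{equation}\label{eq:poisson}
\log|f(x+iy)|\le\frac1\pi\int_\R\frac{y\log|f(\omega)|}{(\omega-x)^2+y^2}\,d\omega.
\end{equation}
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{levitt} M. H. Levitt, ``Composite pulses,'' \emph{Prog. NMR Spectrosc.}, vol. 18, pp. 61--122, 1986.
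\bibitem{bhc} K. R. Brown, A. W. Harrow, and I. L. Chuang, ``Arbitrarily accurate composite pulse sequences,'' \emph{Phys. Rev. A}, vol. 70, 052318, 2004.
\bibitem{lyc} G. H. Low, T. J. Yoder, and I. L. Chuang, ``Methodology of resonant equiangular composite quantum gates,'' \emph{Phys. Rev. X}, vol. 6, 041067, 2016.
\bibitem{likhaneja} J.-S. Li and N. Khaneja, ``Ensemble control of Bloch equations,'' \emph{IEEE Trans. Autom. Control}, vol. 54, pp. 528--536, 2009.
\bibitem{ruthsli} J. Ruths and J.-S. Li, ``Optimal control of inhomogeneous ensembles,'' arXiv:1102.3713, 2011.
\bibitem{green} T. J. Green, J. Sastrawan, H. Uys, and M. J. Biercuk, ``Arbitrary quantum control of qubits in the presence of universal noise,'' arXiv:1211.1163, 2012.
\bibitem{kabytayev} C. Kabytayev, T. J. Green, K. Khodjasteh, M. J. Biercuk, L. Viola, and K. R. Brown, ``Robustness of composite pulses to time-dependent control noise,'' arXiv:1402.5174, 2014.
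\bibitem{su} Q. D. Su, R. Bruinsma, and W. C. Campbell, ``Quantum gates robust to secular amplitude drifts,'' \emph{Phys. Rev. A}, vol. 104, 052625, 2021.
\bibitem{trout} C. J. Trout, K. Schultz, P. Titum, L. Norris, G. Quiroz, and B. D. Clader, ``Provably optimal control for multiplicative amplitude control noise,'' arXiv:2205.06741, 2022.
\bibitem{klv} K. Khodjasteh, D. A. Lidar, and L. Viola, ``Arbitrarily accurate dynamical control in open quantum systems,'' \emph{Phys. Rev. Lett.}, vol. 104, 090501, 2010.
\bibitem{kev} K. Khodjasteh, T. Erd\'elyi, and L. Viola, ``Limits on preserving quantum coherence using multipulse control,'' \emph{Phys. Rev. A}, vol. 83, 020305, 2011.
\bibitem{abs} A. Agrachev, Y. Baryshnikov, and A. Sarychev, ``Ensemble controllability by Lie algebraic methods,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 22, pp. 921--938, 2016.
\bibitem{dixmier} J. Dixmier, \emph{$C^*$-Algebras}. North-Holland, 1977.
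\bibitem{pryor} B. Pryor and N. Khaneja, ``Fourier synthesis methods for control of inhomogeneous quantum systems,'' arXiv:0705.2566, 2007.
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{epstein} C. L. Epstein, ``Minimum energy pulse synthesis via the inverse scattering transform,'' \emph{J. Magn. Reson.}, vol. 167, pp. 185--210, 2004.
\bibitem{kvz} R. Killip, M. Vi\c{s}an, and X. Zhang, ``Low regularity conservation laws for integrable PDE,'' \emph{Geom. Funct. Anal.}, vol. 28, pp. 1062--1090, 2018.
\bibitem{devore} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\end{thebibliography}

\end{document}
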